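# Global Minima of Mildly Overparameterized ReLU Networks Are Far from Most Activation Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Karhadkar, Murray, Tseran and Montúfar showed that most activation regions of a two-layer ReLU network on $n$ points in $\mathbb R^d$ have no bad local minima once the width $m$ is roughly $n/d$. We determine how far a typical region, sampled by volume, lies from the nearest global minimum. We take Gaussian inputs and noisy labels, let $n$ and $d$ be polynomially related, and place no bound on the output weights. The squared distance from a random first layer to the nearest interpolating one is $n^{1+o(1)}/d$ at every width from $n^{1+\epsilon}/d$ to $o(n)$. If also $m\le n^{-\epsilon}\min\{n,(n/d)^3\}$, then flipping $k_i$ activations of neuron $i$ permits interpolation exactly when $\sum_i k_i^2$ exceeds $n^{3+o(1)}/d$. Consequently the nearest global minimum is $n^{2+o(1)}/d$ region boundaries away, and the regions containing one have total volume $\exp(-n^{1+o(1)})$.

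## 1 Introduction

A finite dataset divides the parameter space of a ReLU network into activation regions, on each of which the network is linear in its first layer. This subdivision lets one ask whether a typical part of the loss landscape contains traps, and whether it contains solutions. This article concerns the second question in a quantitative form: how far must one travel from a typical region to reach a solution?

Traps are known to be rare. Soudry and Carmon (2016) and Soudry and Hoffer (2017) studied differentiable local minima when the number of weights $md$ is comparable to $n$. Karhadkar et al. (2023) proved that, at about this size, most regions have a full rank Jacobian and hence no bad differentiable local minimum. Their Theorem 5 counts regions and their Theorem 17 measures volume.

Less is known about solutions. Safran and Shamir (2016) showed that the initial region often contains a point of small loss for special data, for example when $d\ge n$. Karhadkar et al. (Theorem 12) showed that for univariate data most regions contain a global minimum at width $O(n\log n)$. Boursier et al. (2026) remark that it is unknown whether width of order $n/d$ has the same effect in higher dimension. They count regions, but note that volume is closer to practice.

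The main difficulty in proving that solutions are far away is the output layer. When output weights are unrestricted, a tiny change in the first layer can cause any amount of change in the output. For example, if $O((n/d)\log n)$ random neurons are each duplicated, then interpolants exist arbitrarily close to the initial first layer. A lower bound must exclude every cancellation of this kind, at every scale of the weights.

### 1.1 Contributions

For Gaussian inputs and $n^\alpha\le d\le n^{1-\alpha}$, we prove upper and lower bounds that match up to factors $n^{o(1)}$.

- Theorem 1 shows that, at width $o(n)$, no network whose first layer is within squared distance $n^{1-\epsilon}/d$ of a random one fits appreciably below the noise level. The output weights are arbitrary.
- Theorem 6 shows that squared distance $n^{1+\epsilon}/d$ suffices to interpolate all labels, however this budget is divided among the neurons.
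- Theorem 10 converts these results into a law for activation flips. At widths polynomially below $\min\{n,(n/d)^3\}$, any training method that interpolates must flip $n^{2-o(1)}/d$ activations. Extra width in this range does not lower the exponent.
- Theorem 11 shows that, in the same range, the regions containing a global minimum have volume $\exp(-n^{1+o(1)})$. So the volume guarantee of Karhadkar et al. cannot be strengthened to assert global minima in most regions, or even near them.

### 1.2 Relation to prior works

Capacity bounds in terms of distance from initialization (Bartlett et al., 2017; Neyshabur et al., 2019) and the distance bounds of Oymak and Soltanolkotabi (2019) involve the norm of the output layer or of the Jacobian. They give no information when the output weights are free, and we know of no earlier lower bound on the distance in that case. Shmalo (2026) removes weight restrictions from the law of robustness, where a global Lipschitz bound is available. Here only the values on the sample are controlled.

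Soudry and Hoffer (2017) bound the expected volume of globally optimal regions from below by $\exp(-O(n\log n))$, for leaky units and zero classification error. Theorem 11 shows that in our model this order is correct up to a factor $n^{o(1)}$ in the exponent. Interpolation by linearized networks or paired neurons at width about $n/d$ is known (Montanari and Zhong, 2022; Kim and Pilanci, 2024). At width $Cn$ the output layer alone interpolates (Becchetti et al., 2026), so the width range of Theorem 1 is optimal up to a constant.

Several of our tools are borrowed. Lemma 3 is a quantitative form of the single-crossing argument of Becchetti et al. Diagonal dominance at high Hermite degree is standard (see Oymak and Soltanolkotabi, 2020). The passage from population to sample follows the small-ball method of Mendelson (2015). Lemma 8 adapts the harmonic construction of Bubeck et al. (2020).

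## 2 Preliminaries

We use the model $F(W,v,x)=\sum_{i=1}^m v_i\sigma(\langle w_i,x\rangle)$ with $\sigma(t)=\max\{t,0\}$, and the loss
$$L(W,v)=\frac1n\sum_{j=1}^n\big(F(W,v,x_j)-y_j\big)^2 .$$
The pairs $(x_j,y_j)$ are independent copies of $(x,y)$, where $x\sim N(0,I_d)$ and $|y|\le1$. The noise level is $\nu=\mathbb E\operatorname{Var}(y\mid x)$. The matrix $X$ has columns $x_j$.

Fix $0<\epsilon\le\alpha\le1/2$, and assume that $n^\alpha\le d\le n^{1-\alpha}$, $m\le n$, and $n$ is large. Constants $c,C$ depend only on the fixed exponents. "With high probability" (w.h.p.) means with probability tending to one.

An *activation region* is a connected component of the set of $W$ with all $\langle w_i,x_j\rangle\neq0$. It is a product of $m$ open convex cones, called chambers, and there are at most $2n^d$ possible chambers. The initial first layer $G$ has independent uniform rows $g_i\in S^{d-1}$, independent of the data. The *volume* of a union of regions is the probability that it contains $G$, which equals its Gaussian measure. Put
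$$k(w,g)=\#\{j:\langle w,x_j\rangle\langle g,x_j\rangle<0\},\qquad k_i(W)=k(w_i,g_i).$$
Every continuous path from $G$ to $W$ crosses at least $\sum_ik_i(W)$ of the hyperplanes bounding the regions. A family of unit vectors is *$\rho$-incoherent* if its pairwise inner products are at most $\rho$ in absolute value.

Besides symmetrization, contraction and bounded differences (Boucheron et al., 2013), we use four standard facts.

**(F1) Hermite polynomials** (Janson, 1997). The orthonormal Hermite polynomials satisfy $\mathbb EH_q(\langle w,x\rangle)H_{q'}(\langle w',x\rangle)=1_{q=q'}\langle w,w'\rangle^q$ for unit $w,w'$. A scalar or vector polynomial $P$ of degree at most $p$ in a Gaussian vector satisfies $\|P\|_r\le(r-1)^{p/2}\|P\|_2$ for $r\ge2$. We have $|t|=\sum c_qH_q(t)$, with $c_q\ne0$ exactly for even $q$ and $\sum c_q^2=\sum qc_q^2=1$. We have $1_{t>0}=\sum b_qH_q(t)$, with $b_q\neq0$ for odd $q$.

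**(F2) Covering numbers** (Bartlett et al., 2019; Haussler, 1995). For $s\le n$, the class $\mathcal F_s$ of networks with at most $s$ neurons has pseudo-dimension $O(sd\log n)$. After clipping to $[-A,A]$, it has a $\delta$-net in $L^1(\mu)$ of size at most $\exp(Csd\log n\log(2A/\delta))$, for every probability measure $\mu$ and $\delta\le A$.

**(F3) Flips control angles.** W.h.p., all unit vectors $w,g$ satisfy
$$\|w-g\|\le C\big(k(w,g)+d\log n\big)/n .$$
This is the relative Vapnik–Chervonenkis inequality (Anthony and Bartlett, 1999) for the sets $\{x:\langle w,x\rangle\langle g,x\rangle<0\}$. These have measure $\angle(w,g)/\pi$ and at most $(N+1)^{4d}$ traces on $N$ points.

**(F4) Concentration on spheres** (Ledoux, 2001). For a unit vector $e$, $\mathbb P(|\langle g_1,e\rangle|>t)\le2e^{-dt^2/2}$. If $\mathbb P(G\in Y)\ge1/2$, then $\mathbb P(\operatorname{dist}(G,Y)\ge r)\le2e^{-cdr^2}$ in the Frobenius distance.

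## 3 Shallow ReLU networks: a lower bound on the distance to global minima

**Theorem 1.** *There are $c,C>0$ such that the following holds w.h.p. when $m\le cn$. For every $W$ with $\|W-G\|_F^2\le n^{1-\epsilon}/d$ and every $v\in\mathbb R^m$,*
$$L(W,v)\ge\nu-C\sqrt{m/n}-Cn^{-\epsilon/5}.$$
*If the labels are uniform signs independent of the inputs, then w.h.p. no such network has $y_jF(W,v,x_j)>0$ for all $j$.*

To describe the proof, set
$$B=\frac{4n^{1-\epsilon}}d,\qquad\rho=n^{-\epsilon/5},\qquad s_0=\Big\lceil\frac{4B}{\rho^2}\Big\rceil,\qquad K=\Big\lceil\frac{n^{1-\epsilon/2}}d\Big\rceil .$$
Note that $s_0\le Cn^{-\epsilon/10}K$. Call $f=\sum_i\lambda_i\sigma(\langle w_i,\cdot\rangle)$ *admissible* if the $w_i$ are unit vectors and $\sum_i\|w_i-g_i\|^2\le B$. Every network in Theorem 1 has this form: normalizing a row at most doubles its distance to $g_i$, and a zero row can be replaced by $g_i$ with $\lambda_i=0$.

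Let $\lambda_1^*\ge\lambda_2^*\ge\cdots$ be the numbers $|\lambda_i|$ in decreasing order, padded with zeros. Put $\tau(\lambda)=(\sum_{i>K}\lambda_i^{*2})^{1/2}$. The central step says that large weights can cancel only within a set of $K$ neurons.

**Proposition 2.** *There are $c_0,C_0>0$ such that, w.h.p. over $G$, every admissible $f$ with $\mathbb P_x(|f|>1)\le c_0$ has $\tau(\lambda)\le C_0$.*

We first obtain a crude bound by examining the kinks of $f$.

**Lemma 3.** *If $G$ is $\rho$-incoherent and $f$ is admissible with $\mathbb P_x(|f|>1)\le10^{-5}$, then $\lambda_{s_0}^*\le R:=\exp(5\log^2n)$.*

Next we show that an incoherent network is identifiable from approximate values on most of the space.

**Lemma 4.** *There are $c_1,C_0>0$ with the following property. Let $h=\sum_i\lambda_i\sigma(\langle w_i,\cdot\rangle)$ and $h'=\sum_l\lambda_l'\sigma(\langle w'_l,\cdot\rangle)$, where each of $(w_i)$ and $(w_l')$ is a $3\rho$-incoherent family of at most $n$ unit vectors. Call $i$ matched if $|\langle w_i,w_l'\rangle|>0.9$ for some $l$. If $\mathbb P_x(|h-h'|>4)\le c_1$, then $\sum_{i\text{ unmatched}}\lambda_i^2\le C_0^2$.*

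Proposition 2 then follows by counting. If $f$ is small, its few exceptional neurons approximate the negative of the rest of the network. By Lemma 3 and (F2), this approximation can be described with $O(s_0d\log^3n)$ bits. If $\tau(\lambda)$ were large, then by Lemma 4 that description would nearly locate $K/2$ of the random directions $g_i$, which takes order $Kd$ bits.

Finally, networks with bounded $\tau$ obey a uniform law of large numbers. Write $[t]$ for $t$ clipped to $[-1,1]$.

**Lemma 5.** *Fix $G$, a constant $A$, and a function $\ell:[-1,1]^2\to[0,4]$ that is $4$-Lipschitz in its first argument. W.h.p., all admissible $f$ with $\tau(\lambda)\le A$ satisfy*
$$\Big|\frac1n\sum_j\ell([f(x_j)],y_j)-\mathbb E\,\ell([f(x)],y)\Big|\le C_A\big(\sqrt{m/n}+n^{-\epsilon/5}\big).$$

The proofs for this section are in Appendix A.

## 4 Shallow ReLU networks: a matching construction

**Theorem 6.** *Let $t_1,\dots,t_m\in[0,1]$ be deterministic, with $\sum_it_i^2\ge n^{1+\epsilon}/d$. W.h.p. there is an activation region $\mathcal S$ with the following property. For every label vector in $\mathbb R^n$ there are $W\in\mathcal S$ and $v$ with*
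$$L(W,v)=0,\qquad\|w_i-g_i\|\le t_i,\qquad k_i(W)\le t_in\quad\text{for all }i .$$

One group of neurons stays in its initial chambers and supplies a full rank Jacobian. The other groups move slightly, so as to cancel its output almost exactly. The region then represents a neighborhood of zero, and scaling $v$ gives every label vector.

Let $\hat X$ have columns $\hat x_j=x_j/\|x_j\|$, and let $Q=\hat X^T\hat X$. W.h.p. the data are *regular*, meaning that $|Q_{jl}|\le C\sqrt{\log n/d}$ for $j\ne l$ and $\|Q\|\le Cn/d$. Let $D_i=\operatorname{diag}(1_{\langle g_i,x_j\rangle>0})_j$. The first lemma is standard, and the second constructs one moving neuron.

**Lemma 7.** *For regular data and $m_0=\lceil C(n/d)\log n\rceil$ with $C$ large enough, w.h.p. $\sum_{i\le m_0}D_iQD_i\succeq I$.*

**Lemma 8.** *Fix regular data, $r\in[-1,1]^n$ and $t\in[d^{-1/2},1]$. Put $\eta=\epsilon/8$ and $\kappa=tn^{-\eta}\sqrt{d/n}$. There is a random triple $(\gamma,\zeta,v)$ with $\gamma\sim N(0,I_d)$ such that:*

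1. *the variables $Y_j=v\,\sigma(\langle\gamma+\zeta,\hat x_j\rangle)$ satisfy $|\mathbb EY_j-\kappa r_j|\le n^{-3}$ and have bounded moments of each fixed order;*
2. *with probability $1-n^{-\omega(1)}$, $\|\zeta\|\le t\sqrt d/2$ and $\max_j|\langle\zeta,\hat x_j\rangle|\le tn^{-\eta/2}$.*

The proofs are in Appendix B. Applying Theorems 1 and 6 with arbitrarily small exponents and equal budgets $t_i$ gives the distance.

**Corollary 9.** *Suppose that $\nu$ is bounded away from zero and $n^{1+\epsilon}/d\le m=o(n)$. Then w.h.p. the minimum of $L$ is zero, and*
$$\inf\{\|W-G\|_F^2:\ L(W,v)=0\text{ for some }v\}=n^{1+o(1)}/d .$$

## 5 Distances and volumes of activation regions

In this section $\nu$ is bounded away from zero, $\delta\in(0,\epsilon)$ is fixed and arbitrary, and
$$n^{1+\epsilon}/d\ \le\ m\ \le\ n^{-\epsilon}\min\{n,(n/d)^3\}.\tag{1}$$
This range is non-empty when $\epsilon<\alpha/2$.

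**Theorem 10.** *Each of the following holds w.h.p.*

1. *Every $(W,v)$ with $L(W,v)\le\nu/2$ satisfies $\sum_ik_i(W)^2\ge n^{3-\delta}/d$.*
2. *Given deterministic $\bar k_i\in[0,n]$ with $\sum_i\bar k_i^2\ge n^{3+\delta}/d$, some global minimum has $k_i(W)\le\bar k_i$ for all $i$.*
3. *Over all global minima, the least value of $\sum_ik_i(W)$ lies between $n^{2-\delta}/d$ and $Cn^2\log n/d$. The least value of $\max_ik_i(W)$ is within a factor $n^\delta$ of $n^{3/2}/\sqrt{md}$.*

By Lemma 7, a critical point in the region of $G$ with nonzero output weights has zero loss. By part 1, the region contains no point of zero loss. So in the range (1), a typical region contains no critical point with nonzero output weights at all.

**Theorem 11.** *W.h.p. over the data, the volume $\mathcal V$ of the regions containing a global minimum satisfies*
$$\exp(-Cn\log^2n)\le\mathcal V\le\exp(-n^{1-\delta}).$$
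*The upper bound also holds for the regions whose closure contains a point of loss at most $\nu/2$.*

The proofs are in Appendix C.

## 6 Conclusion

Mild overparameterization removes bad local minima from a typical activation region, but leaves that region far from every global minimum. Extra width spreads the necessary movement over more neurons. Up to factors $n^{o(1)}$, it does not reduce the total squared movement until the width is of order $n$.

Our results are limited to Gaussian inputs, networks without biases, and regions sampled by volume. We have not removed the factors $n^{o(1)}$, and we have not determined the distance from a region chosen uniformly by count.

## A Details on the lower bound

For admissible $f$, call neuron $i$ *far* if $\|w_i-g_i\|>\rho$, and *near* otherwise. At most $s_0/4$ neurons are far. If $G$ is $\rho$-incoherent, the near directions are $3\rho$-incoherent.

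A unit vector has inner product above $0.9$ in absolute value with at most one member of a $3\rho$-incoherent family, because $2(0.9)^2>1+3\rho$. We write $f_I$ for the subnetwork with indices in $I$.

**Proof of Lemma 3.** Call $i$ *isolated* if $|\langle w_i,w_l\rangle|\le0.9$ for all $l\ne i$. A neuron that is not isolated is either far or the unique near partner of a far neuron. So there are at most $s_0/2$ of them.

Fix $s_0\le s\le m$. Let $I$ index the $\min\{2s,m\}$ largest weights. Among the $s$ largest, at least $s/2$ are isolated; call this set $I_1$. Since $\mathbb E|f-f_I|\le n\lambda_{2s}^*$, Markov's inequality gives
$$\mathbb P(|f_I|>M)\le2\cdot10^{-5},\qquad M=1+10^5n\lambda_{2s}^* .$$
Let $z$ be an independent copy of $x$ and let $t=1/(80s)$. Consider the second difference
$$\Delta=f_I(x+tz)+f_I(x-tz)-2f_I(x)=\sum_{i\in I}\lambda_i\big(t|\langle w_i,z\rangle|-|\langle w_i,x\rangle|\big)_+ .$$
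Each of $x\pm tz$ has the law of $\sqrt{1+t^2}\,x$. By homogeneity, $\mathbb P(|\Delta|>5M)\le6\cdot10^{-5}$.

Define the events
$$E_i=\{|\langle w_i,x\rangle|<t|\langle w_i,z\rangle|\},\qquad E_i'=\{|\langle w_i,x\rangle|\le t/2,\ |\langle w_i,z\rangle|\ge1\}\subset E_i .$$
Then $\mathbb P(E_i')\ge t/10$. For $i\in I_1$ and $l\ne i$, the pair $(\langle w_i,x\rangle,\langle w_l,x\rangle)$ has density at most $1/(2\pi\sqrt{0.19})<1/2$. Conditioning on $z$ gives $\mathbb P(E_i\cap E_l)\le2t^2$.

The events $E_i'\setminus\bigcup_{l\in I\setminus\{i\}}E_l$, for $i\in I_1$, are disjoint. Each has probability at least $t/10-4st^2=t/20$, and on each of them $|\Delta|\ge\lambda_s^*t/2$. Their union has probability at least $1/3200>6\cdot10^{-5}$. Hence $\lambda_s^*\le800sM$, and so
$$1+\lambda_s^*\le n^3(1+\lambda_{2s}^*).$$
Starting at $s_0$, at most $\log_2n+1$ doublings take the index beyond $m$. This gives $\lambda_{s_0}^*\le n^{3\log_2n+3}\le R$. ∎

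**Proof of Lemma 4.** Let
$$\psi(x)=(h-h')(x)+(h-h')(-x)=\sum_i\lambda_i|\langle w_i,x\rangle|-\sum_l\lambda_l'|\langle w_l',x\rangle| .$$
Then $\mathbb P(|\psi|>8)\le2c_1$. We will show that a fixed fraction of the $L^2$ norm of $\psi$ lies in bounded degree.

*Grouping the neurons.* The matched pairs are disjoint. Split the terms of $\psi$ into *atoms*, each a matched pair or a single unmatched neuron. Write an atom as $\beta|\langle w,x\rangle|+\beta'|\langle w',x\rangle|$. For a single neuron take $w'=w$ and $\beta'=0$. For a pair, choose the sign of $w'$ so that $r=\langle w,w'\rangle>0$. Set
$$a=\beta+\beta',\qquad b=\tfrac12(\beta-\beta')\|w-w'\|,\qquad N^2=a^2+b^2 .$$
For $q\ge2$, the tensor $T^{(q)}=\beta w^{\otimes q}+\beta'w'^{\otimes q}$ satisfies
$$\|T^{(q)}\|^2=a^2\,\frac{1+r^q}2+b^2(1+r+\dots+r^{q-1})\in[N^2/2,\ qN^2].\tag{2}$$

*Cross terms.* For distinct atoms $u,u'$, let $\mu_{uu'}\le0.9$ be the largest absolute inner product between a direction of $u$ and a direction of $u'$. By bilinearity, the same bound holds between points on the chords $[w,w']$ of the two atoms.

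The tensor $T^{(q)}$ equals $a$ times the average of $z^{\otimes q}$ over the two endpoints of the chord, plus $b$ times the average along the chord of a unit directional derivative of $z^{\otimes q}$. On the two chords, the function $\langle z,z'\rangle^q$, its unit directional derivatives in either variable, and its mixed second derivatives are all bounded by $q^2\mu_{uu'}^{q-2}$. Therefore
$$|\langle T_u^{(q)},T_{u'}^{(q)}\rangle|\le2q^2\mu_{uu'}^{q-2}N_uN_{u'} .\tag{3}$$

Let $e$ be a unit vector and let $k=\lfloor1/(3\rho)\rfloor$. Any $k$ members of one family have a Gram matrix of norm at most $2$. So the $k$ largest values of $\langle e,w_i\rangle^2$ sum to at most $2$, and all the others are at most $2/k$. With $p_0=\lceil15/\epsilon\rceil$,
$$\sum_i|\langle e,w_i\rangle|^{p_0}\le2+n(2/k)^{p_0/2}\le3 .$$
Applying this to both directions of $u$ and both families gives $\sum_{u'\ne u}\mu_{uu'}^{p_0}\le12$.

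Choose an even constant $p\ge p_0+2$ such that $24q^2(0.9)^{q-2-p_0}\le1/4$ for all $q\ge p$. Put $S=\sum_uN_u^2$. By (2) and (3),
$$S/4\le\Big\|\sum_uT_u^{(q)}\Big\|^2\le(q+1)S\qquad(q\ge p).$$

*Conclusion.* By (F1), the degree $q$ Hermite component of $\psi$ has squared norm $c_q^2\|\sum_uT_u^{(q)}\|^2$. Let $P$ be the sum of the components of degree at most $p$. Then $\|P\|_2^2\ge c_p^2S/4$ and $\|\psi-P\|_2^2\le2S$, so $\|\psi\|_2\le C\|P\|_2$. Hölder's inequality and (F1) give
$$\|P\|_2^2=\mathbb E\psi P\le8\|P\|_2+\|\psi\|_2\|P\|_4(2c_1)^{1/4}\le8\|P\|_2+C'c_1^{1/4}\|P\|_2^2 .$$
For small enough $c_1$ this forces $\|P\|_2\le16$, so $S\le1024/c_p^2=:C_0^2$. Each unmatched $i$ contributes $\lambda_i^2$ to $S$. ∎

**Proof of Proposition 2.** Take $c_0=\min\{10^{-5},c_1/6\}$ and $R'=nR/c_0$. Let $\mathcal N$ be a $c_0$-net in Gaussian $L^1$ for the class $\mathcal F_{2s_0}$ clipped to $[-R',R']$. This net does not depend on $G$. By (F2),
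$$\log|\mathcal N|\le Cs_0d\log^3n=o(Kd).$$

By (F4), $G$ is $\rho$-incoherent w.h.p. Suppose that such a $G$ has an admissible $f$ with $\mathbb P(|f|>1)\le c_0$ and $\tau(\lambda)>C_0$. Let $J$ consist of the far neurons and the $s_0$ neurons of largest weight, so that $|J|\le2s_0\le K/2$. Put $h=f-f_J$.

Lemma 3 gives $\mathbb E|h|\le nR$, so $\mathbb P(|h|>R')\le c_0$. Where $|h|\le R'$, the clipped version of $-f_J$ is within $|f|$ of $h$. Hence some $\phi\in\mathcal N$ satisfies
$$\mathbb P(|h-\phi|>2)\le3c_0 .$$
Let $\mathcal G_\phi$ be the set of all $G$ that lead to $\phi$ in this way.

If $\mathcal G_\phi$ is non-empty, fix one member and its network $h'$, with directions $w_l'$. These choices are deterministic. For any $G\in\mathcal G_\phi$, with network $h$, we have $\mathbb P(|h-h'|>4)\le c_1$, and both networks are $3\rho$-incoherent. By Lemma 4, the unmatched weights of $h$ have norm at most $C_0$. Since $\tau(\lambda)>C_0$ and $|J|\le K/2$, more than $K/2$ neurons of $h$ are matched.

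These neurons are near, so more than $K/2$ rows of $G$ lie in the fixed set
$$U=\{g:|\langle g,w_l'\rangle|>0.8\text{ for some }l\}.$$
By (F4), $U$ has measure at most $2ne^{-0.32d}$. So $\mathcal G_\phi$ lies in an event of probability at most $(2n^2e^{-0.32d})^{K/2}\le e^{-Kd/8}$. A union bound over $\mathcal N$ finishes the proof. ∎

**Proof of Lemma 5.** Each $f$ in question equals $a+b$, where $a\in\mathcal F_K$ and $b$ is admissible with $\|\lambda\|_2\le A$. Let $\xi_j$ be independent uniform signs. By symmetrization and bounded differences, it suffices to prove the stated bound for the expectation of
$$\sup_aZ_a,\qquad Z_a=\sup_b\frac1n\sum_j\xi_j\,\ell([a(x_j)+b(x_j)],y_j).$$
Condition on a sample with $\|X\|\le3\sqrt n$. The complementary event has probability at most $e^{-cn}$.

Put $\Phi(w)=\sum_j\xi_j\sigma(\langle w,x_j\rangle)$. On a chamber with active set $T$, its gradient is $\sum_{j\in T}\xi_jx_j$. Each projection of this vector onto a unit vector is subgaussian with variance proxy $9n$. Maximizing over the chambers and a $1/2$-net of the sphere gives $\mathbb E\operatorname{Lip}(\Phi)\le C\sqrt{nd\log n}$. Also $\mathbb E\Phi(g_i)^2\le9n$. By Cauchy–Schwarz,
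$$\mathbb E\sup_b\frac1n\sum_j\xi_jb(x_j)\le\frac An\Big(3\sqrt{mn}+C\sqrt{Bnd\log n}\Big)\le C_A\big(\sqrt{m/n}+n^{-\epsilon/5}\big).$$
By contraction, four times this quantity bounds $\mathbb EZ_a$ for each fixed $a$.

Since $|b(x_j)|\le3An$, clipping $a$ at $3An+1$ does not change $Z_a$. By (F2), at a cost of $4/n$ we may restrict $a$ to an empirical $L^1$ net of size $\exp(C_AKd\log^2n)$. Changing one sign changes $Z_a$ by at most $8/n$, so $Z_a-\mathbb EZ_a$ is subgaussian with variance proxy $16/n$. The maximum over the net therefore adds at most $C_A\sqrt{Kd\log^2n/n}\le C_An^{-\epsilon/5}$. ∎

**Proof of Theorem 1.** Let $A=8C_0/c_0$. Assume the conclusion of Proposition 2, and that of Lemma 5 for the three functions $|t|$, $(t-y)^2$ and $(-yt)_+$. Choose $c$ so that the error in Lemma 5 is below $c_0/2$ when $m\le cn$.

Let $f$ be admissible with $\tau=\tau(\lambda)>0$, and put $\tilde f=2C_0f/\tau$. Proposition 2 gives $\mathbb P(|\tilde f|>1)>c_0$. Lemma 5 then gives $\frac1n\sum_j|\tilde f(x_j)|\ge c_0/2$. Thus every admissible $f$ satisfies
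$$\tau(\lambda)\le\frac{4C_0}{c_0}\cdot\frac1n\sum_j|f(x_j)| .$$
If $L>1$, the first claim holds because $\nu\le1$. Otherwise $\frac1n\sum_j|f(x_j)|\le2$, so $\tau\le A$. Clipping does not increase the loss, and $\mathbb E([f(x)]-y)^2\ge\nu$. Lemma 5 now gives the first claim.

For random signs and $\tau>0$, we have $\mathbb E(-y[\tilde f(x)])_+>c_0/2$. The empirical mean is therefore positive, so some point is misclassified. If $\tau=0$, then $f\in\mathcal F_K$. By (F2) and Sauer's lemma, this class realizes only $\exp(CKd\log^2n)=2^{o(n)}$ sign vectors, and w.h.p. the label vector is not among them. ∎

## B Details on the construction

For regular data, fix an odd constant $p$ with $n\max_{j\ne l}|Q_{jl}|^p\le1/2$. The entrywise powers $Q^{\circ p}$ and $Q^{\circ(p+1)}$ are then within $1/2$ of $I$, in both the $\ell_2$ and $\ell_\infty$ operator norms.

**Proof of Lemma 7.** By (F1) and the Schur product theorem,
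$$\mathbb E\,D_iQD_i=\sum_qb_q^2\,Q^{\circ(q+1)}\succeq\tfrac12b_p^2I .$$
The matrices $D_iQD_i$ are independent and positive semidefinite, with norm at most $Cn/d$. The matrix Chernoff inequality (Tropp, 2012) gives $\sum_{i\le m_0}D_iQD_i\succeq\frac14m_0b_p^2I$, except with probability $n\exp(-cm_0d/n)$. ∎

**Proof of Lemma 8.** Write $\gamma=(a+b)/\sqrt2$ with $a,b$ independent standard Gaussian vectors. For $Z\sim N(0,1)$, let $\Psi(z)=\mathbb E\sigma((z+Z)/\sqrt2)$. Every derivative of $\Psi$ of positive order is bounded. The $p$-th Hermite coefficient of $\Psi'$ is $\mu=2^{-(p+1)/2}b_p\ne0$. Define
$$u=\mu^{-1}\big(Q^{\circ(p+1)}\big)^{-1}r,\qquad V=\sum_lu_lH_p(\langle a,\hat x_l\rangle)\,\hat x_l .$$
Then $\|u\|_\infty\le C$. By (F1),
$$\mathbb E\big[\Psi'(\langle a,\hat x_j\rangle)\langle V,\hat x_j\rangle\big]=r_j,\tag{4}$$
$$\mathbb E\|V\|^2=u^TQ^{\circ(p+1)}u\le Cn,\qquad\mathbb E\langle V,\hat x_j\rangle^2\le\tfrac32\sum_lu_l^2Q_{jl}^2\le C\frac nd\log n .\tag{5}$$

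Let $q=\lceil4/\eta\rceil$. Since Vandermonde matrices are invertible, there are constants $\beta_0,\dots,\beta_q$ with $\sum_l\beta_l(l/q)^e=1_{e=1}$ for $e=0,\dots,q$. Draw $l$ uniformly from $\{0,\dots,q\}$, independently of $a$ and $b$, and set
$$v=(q+1)\beta_l,\qquad\zeta=\frac lq\cdot\frac{\kappa V}{\sqrt2}.$$
Averaging over $b$ and $l$ gives
$$\mathbb EY_j=\mathbb E\sum_l\beta_l\,\Psi\Big(\langle a,\hat x_j\rangle+\frac lq\,\kappa\langle V,\hat x_j\rangle\Big).$$
In the Taylor expansion to order $q$, only the linear term survives. By (4) it equals $\kappa r_j$. By (5) and (F1), the remainder is at most
$$C\,\mathbb E|\kappa\langle V,\hat x_j\rangle|^{q+1}\le C\big(n^{-\eta}\sqrt{\log n}\big)^{q+1}\le n^{-3}.$$

The same two facts show that, in $L^k$ for each fixed $k$, the norm of $\|\zeta\|$ is $O(tn^{-\eta}\sqrt d)$ and the norm of $\langle\zeta,\hat x_j\rangle$ is $O(tn^{-\eta}\sqrt{\log n})$. This bounds the moments of $Y_j$. Markov's inequality and a union bound give part 2. ∎

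**Proof of Theorem 6.** The indices with $t_i\le1/n$ contribute at most $1/n$ to $\sum_i t_i^2$. Splitting the rest dyadically, we find $t\le1$ and a set $I$ with $t_i\ge t$ on $I$ and
$$|I|\,t^2\ge c\,n^{1+\epsilon}/(d\log n).$$
Since $|I|\le n$, we have $t\ge d^{-1/2}$. Let $N=\lceil7/\eta\rceil$. Form groups $0,\dots,N$ within $I$, each of size $m_1=\lfloor|I|/(N+1)\rfloor$. Then $m_1\ge m_0$ and $\kappa^2m_1\ge cn^{6\eta}/\log n$. All other neurons stay fixed and have output weight zero.

By homogeneity we may use the inputs $\hat x_j$, and Gaussian rows $\gamma_i$ with $g_i=\gamma_i/\|\gamma_i\|$. W.h.p. the data are regular and, for all $i$,
$$\tfrac12\sqrt d\le\|\gamma_i\|\le2\sqrt d,\qquad\min_j|\langle\gamma_i,\hat x_j\rangle|\ge n^{-3},\qquad\#\{j:|\langle\gamma_i,\hat x_j\rangle|\le tn^{-\eta/2}\}\le tn .\tag{6}$$
For the last claim, condition on $\gamma_i$. The count is then binomial with mean at most $Ctn^{1-\eta/2}$, and Chernoff's bound applies because $tn\ge\sqrt n$.

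Give group $0$ unit output weights. Its output $e_0\in\mathbb R^n$ satisfies $\|e_0\|_\infty\le n^2$. Suppose that groups $0,\dots,k-1$ have total output $e_{k-1}$. If $e_{k-1}=0$, give the remaining groups weight zero. Otherwise apply Lemma 8, with $r=-e_{k-1}/\|e_{k-1}\|_\infty$, independently to each neuron of group $k$. This is legitimate because the rows of group $k$ are independent of the data and of the earlier groups.

By the Marcinkiewicz–Zygmund and Markov inequalities, with probability $1-n^{-\omega(1)}$ the group averages $\bar Y_j$ satisfy
$$\max_j|\bar Y_j/\kappa-r_j|\le\frac{n^{-3}+n^\eta/\sqrt{m_1}}\kappa\le n^{-\eta}.$$
Multiply the output weights of the group by $\|e_{k-1}\|_\infty/(\kappa m_1)$. The new total output satisfies $\|e_k\|_\infty\le n^{-\eta}\|e_{k-1}\|_\infty$. After $N$ steps, $\|e_N\|_2\le n^{-4}$. Almost surely no preactivation vanishes, so the resulting first layer lies in an activation region $\mathcal S$.

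By (6), a move of group $0$ of Frobenius norm less than $n^{-3}$ stays in $\mathcal S$. By Lemma 7, such moves change the output by any prescribed vector of norm less than $n^{-3}$. So they realize every label vector of norm at most $n^{-4}$, and rescaling $v$ realizes all label vectors.

Finally, if $\zeta_i$ is the move of row $i$, put $w_i=(\gamma_i+\zeta_i)/\|\gamma_i\|$ and rescale $v_i$ accordingly. Lemma 8 and (6) give $\|w_i-g_i\|\le t$ and $k_i(W)\le tn$ for $i\in I$. The randomized construction succeeds w.h.p., so the required region exists w.h.p. over $(X,G)$. ∎

## C Details on distances and volumes

We use the following pairing observation. Suppose that $g_1,\dots,g_{m_0}$ satisfy the conclusion of Lemma 7, and consider a region in which neurons $i$ and $m_0+i$ both lie in the chamber of $g_i$, for each $i\le m_0$. Give them output weights $1$ and $-1$, and give all other neurons weight zero. The output is $\sum_{i\le m_0}D_iX^T(w_i-w_{m_0+i})$. Differences of points of a non-empty open cone fill $\mathbb R^d$, so this region interpolates every label vector. Under (1) we have $m\ge2m_0$, so w.h.p. the global minimum of $L$ is zero.

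**Proof of Theorem 10.** Suppose that $\sum_ik_i(W)^2<n^{3-\delta}/d$. Normalize the rows of $W$, replacing any zero row by $g_i$ with output weight zero. By (F3) and (1),
$$\|W-G\|_F^2\le\frac C{n^2}\Big(\sum_ik_i(W)^2+md^2\log^2n\Big)\le\frac{n^{1-\delta/2}}d .$$
Theorem 1 with exponent $\delta/2$ gives $L\ge\nu-o(1)$, which proves part 1. Part 2 is Theorem 6 with exponent $\delta$ and $t_i=\bar k_i/n$.

The lower bounds in part 3 follow from part 1, since $\sum_i k_i^2\le n\sum_i k_i$ and $\sum_i k_i^2\le m\max_i k_i^2$. For the upper bound on the sum, move neuron $m_0+i$ into the chamber of $g_i$ for each $i\le m_0$. This flips at most $m_0n$ activations. For the upper bound on the maximum, apply part 2 with equal budgets. ∎

**Proof of Theorem 11.** For the upper bound, let $r^2=n^{1-\delta/2}/d$. Let $Y$ be the set of $G$ such that no first layer within distance $r$ of $G$ attains loss at most $\nu/2$. By Theorem 1 and Fubini's theorem, w.h.p. over the data $Y$ has measure at least $1/2$.

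Suppose that the closure of the region of $G'$ contains a point of loss at most $\nu/2$. Normalize its rows as above, obtaining $W$. By (F3) and (1),
$$\|W-G'\|_F^2\le Cmd^2\log^2n/n^2\le r^2/4 .$$
Hence $\operatorname{dist}(G',Y)\ge r/2$. By (F4), such $G'$ have total measure at most $2\exp(-cn^{1-\delta/2})\le\exp(-n^{1-\delta})$.

For the lower bound, note that the chambers of measure less than $n^{-2d}$ have total measure at most $2n^{-d}$. So for regular data, with probability at least $1/2$, the rows $g_1,\dots,g_{m_0}$ avoid these chambers and satisfy the conclusion of Lemma 7. Given this, the next $m_0$ rows fall into the same respective chambers with probability at least $n^{-2dm_0}\ge\exp(-Cn\log^2n)$. By the pairing observation, the resulting region contains a global minimum. ∎
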